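# The number of local optima of $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local optima of the $k$-means objective on $n$ independent points drawn from a density, with $k$ and the dimension fixed. The expected count is exactly the trace of a transition kernel of stochastic $k$-means. It converges to $\sum 1/|\det(I-DT(C^*))|$, where $T$ is the population Lloyd map and the sum runs over its fixed points, saddles included. We also find the limit law of the count near each nondegenerate fixed point.

Our main result treats $q$-dimensional families of fixed points, such as those created by a rotational symmetry. Under explicit geometric conditions, the count divided by $n^{q/2}$ converges in law to the local time of a Gaussian vector field, and this limit is positive almost surely.

For example, uniform data on an interval have $4^{k-1}/k$ local optima on average in the limit. Uniform data on a disc have at least order $\sqrt n$, for every $k\ge2$.

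## 1 Introduction

Batch $k$-means (Lloyd's algorithm) and its stochastic variants seek a local optimum, and different runs on the same data often end at different ones. Tang and Monteleoni [18] analyzed stochastic $k$-means by treating these optima as attractors. They closed by asking whether the number of attractors can be related to the clusterability of the data, and whether there is a scale of assumptions between general position and a large margin.

We take up three questions. How many local optima does a typical dataset have? Which features of the distribution determine that number? When does it grow as more data arrive?

Let $X=(x_1,\dots,x_n)$ be independent points from a law $P$ with density $f$ on $\mathbb R^d$. For $k\ge2$ centroids $C=(c_1,\dots,c_k)$, the $k$-means cost is
$$\phi_X(C)=\sum_{i=1}^n\min_{r\in[k]}|x_i-c_r|^2 .$$
A *local optimum* is a strict local minimizer of $\phi_X$. We write $N_n(U)$ for the number of local optima in $U\subset\mathbb R^{kd}$. Centroids are ordered, so each clustering appears $k!$ times in $\mathbb R^{kd}$.

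For a smooth loss, each nondegenerate population minimum produces one empirical minimum, and a saddle produces none [11]. The $k$-means cost behaves differently. Its Hessian is positive definite wherever it exists and no cluster is empty. All of its negative curvature lies on the surfaces where a point changes cluster. Every zero of its gradient with nonempty clusters is therefore a local optimum, even next to a population saddle.

**Notation.** Put $D=kd$. A vector $u\in\mathbb R^D$ has blocks $u_r\in\mathbb R^d$. The Voronoi cell of $c_r$ is $V_r(C)$, with ties broken by index. It contains $n_r(C)$ data points and has mass $p_r(C)$. As in [18], $C$ is a *boundary point* if some data point has two nearest centroids. Define
$$g(C,x)_r=(c_r-x)\mathbf 1\{x\in V_r(C)\},\qquad G_n(C)=\sum_ig(C,x_i),\qquad G(C)=\int g(C,x)\,dP(x).$$
The matrix $\Pi(C)$ is block diagonal with blocks $p_r(C)I_d$, and $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. The letter $K$ denotes positive constants that do not depend on $n$ and may change between occurrences.

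## 2 Related work and our contributions

Hartigan [7] and Pollard [13] found the asymptotic distribution of the global optimum. Sabin and Gray [16] proved consistency results for fixed points of Lloyd's algorithm. These results locate optima but do not count them. Counting Voronoi partitions gives the worst-case bound $n^{O(kd)}$ [8]. Steinley [17] studied local optima empirically as a diagnostic of cluster quality, and Ben-David, von Luxburg and Pál [4] identified symmetry as a source of instability.

**Spurious optima.** Qian, Zhang and Chen [14] describe the population local minima for separated mixtures. Lederman et al. [10] show that nearly every partition is a Lloyd fixed point when dimension and noise are large relative to $n$. For a different nonsmooth risk, Wang, Díaz and Jiang [20] show that spurious minimizers accumulate at population saddles, and they bound the expected number from below by a power of $n$. A classical analogue of our question is Reeds's limit law for the number of roots of the Cauchy likelihood equation [15].

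**Counting zeros.** Our first moment identity is of Kac–Rice type [3], and the weights $1/|\det(I-DT)|$ are familiar from the Atiyah–Bott formula [2]. We use the division of centroid space into equivalence classes from [18], a peeling argument as in Kim and Pollard [9], and the standard $L^2$ construction of local time [6].

**Our contributions.** Theorem 1 is an exact formula for the expected number of local optima. Theorem 2 gives its limit, shows exactly when it stays bounded, and gives the limit law near a nondegenerate stationary point. Theorem 3 gives the growth rate, the constant and the limit law near a family of stationary points. We know of no earlier limit law for the number of local optima of $k$-means.

Most of the work goes into Theorem 3. Whether one clustering is stationary is decided at scale $1/n$, by individual data points. We show that the total count nevertheless depends, to leading order, only on the Gaussian limit of the empirical process.

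## 3 Local optima, stochastic $k$-means, and clusterability

### 3.1 A trace formula

**Lemma 1.** Almost surely, the following are equivalent for all $C$.

1. $C$ is a local optimum.
2. $C$ lists the means of $k$ nonempty clusters, and each point is assigned to a nearest centroid.
3. $C$ is not a boundary point, all $n_r(C)$ are positive, and $G_n(C)=0$.

So local optima are the stationary points of batch $k$-means that have no empty cluster.

Consider one step of stochastic $k$-means from $C$, with learning rate one and a mini-batch of $n$ fresh points from $P$. On the event that every centroid is updated, the result has density
$$\kappa_n(C,C')=\sum_{\substack{n_1+\dots+n_k=n\\ n_r\ge1}}\binom{n}{n_1,\dots,n_k}\prod_{r}n_r^d\,\big(f\mathbf 1_{V_r(C)}\big)^{*n_r}(n_rc'_r).$$

**Theorem 1.** For every density $f$, every $n$ and every Borel set $U$,
$$\mathbb E N_n(U)=\int_U\kappa_n(C,C)\,dC .$$

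### 3.2 The population map and clusterability

The following assumption is in force from now on.

**Assumption A [Regular density].** The density $f$ is continuous on a closed convex set $S$, possibly $\mathbb R^d$, and vanishes outside $S$. Moreover $f(x)\le Ke^{-|x|/K}$.

Let $\mathcal C$ be the open set of configurations with distinct centroids and all $p_r(C)>0$. The population Lloyd map $T$ replaces each centroid by the mean of its cell, so $G(C)=\Pi(C)(C-T(C))$. From here on, a *stationary point* means a fixed point of $T$ in $\mathcal C$.

Let $F_{rs}$ be the common face of cells $r$ and $s$, and let $\sigma$ be $(d-1)$-dimensional surface measure. On $F_{rs}$ put $d\mu_{rs}=f\,d\sigma/|c_r-c_s|$. Call the face *active* if $\mu_{rs}\neq0$. Let $v_{rs}(x)\in\mathbb R^D$ have block $r$ equal to $x-c_r$, block $s$ equal to $c_s-x$, and all other blocks zero.

**Lemma 2.** The masses and first moments of the cells are $C^1$ functions on $\mathcal C$, and
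$$H(C):=DG(C)=\Pi(C)-\sum_{r<s}\int v_{rs}v_{rs}^\top\,d\mu_{rs}.$$

At a stationary point, $H=\Pi(I-DT)$. The eigenvalues of $DT$ are therefore real and nonnegative, and they measure how much density lies between the clusters. They all vanish when the clusters are separated by a margin. An eigenvalue above one is a direction of negative curvature of the population cost. We call the point *nondegenerate* if $1$ is not an eigenvalue.

An open set $U$ is *admissible* if its closure is a compact subset of $\mathcal C$ and its boundary contains no stationary point. On a convex body, restricting to admissible sets loses nothing.

**Proposition 1.** If $S$ is compact and is the support of $P$, then some admissible $U$ contains all stationary points and satisfies $\mathbb EN_n(\mathbb R^D\setminus U)\le Ke^{-n/K}$.

## 4 Asymptotic analysis of the number of local optima

### 4.1 Isolated stationary points

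The integral in Theorem 1 concentrates where $|G(C)|$ is of order $n^{-1/2}$. Near a stationary point it becomes a Gaussian integral, from which the covariance cancels.

To obtain the law of the count, we look at the cost within distance $O(1/n)$ of one optimum. The points that can change cluster at this scale form a Poisson process.

Fix a stationary point $C^*$. For each ordered pair $r\ne s$, take an independent Poisson process of points $(x,t)\in F_{rs}\times(0,\infty)$ with intensity $d\mu_{rs}\,dt$. Let $\tilde N$ be the number of local minima of
$$\mathcal E(u)=\tfrac12\langle u,\Pi(C^*)u\rangle-\sum_{r\ne s}\sum_{(x,t)}\big(\langle v_{rs}(x),u\rangle-t\big)_+ .$$
The origin is always one of them.

**Theorem 2.** For every admissible $U$,
$$\lim_{n\to\infty}\mathbb EN_n(U)=\sum_{C^*\in U:\ T(C^*)=C^*}\frac1{|\det(I-DT(C^*))|}\in[0,\infty].$$
The limit is finite if and only if every stationary point in $U$ is nondegenerate. In that case the variables $N_n(U)$ are uniformly integrable.

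Suppose that $U$ contains exactly one stationary point $C^*$, and that it is nondegenerate. Then $\tilde N<\infty$ almost surely, and $N_n(U)$ converges in law, with
$$\Pr\{N_n(U)=j\}\to\frac{\Pr\{\tilde N=j\}}{j\,|\det(I-DT(C^*))|}\qquad(j\ge1).$$
Moreover, $\Pr\{N_n(U)=1\}\to1$ if and only if $C^*$ has no active face.

**Remark.** For sampled data this relates the number of attractors to clusterability, as asked in [18]. A population clustering with eigenvalues $\lambda_i$ produces, in the limit, $\prod_i|1-\lambda_i|^{-1}$ attractors on average. Any density on its faces gives several attractors with nonvanishing probability.

### 4.2 Families of stationary points

Suppose that the stationary points in an admissible $U$ form a compact smooth manifold $M$, without boundary, of dimension $q\ge1$. Write $\mathcal T_\theta$ for its tangent space at $\theta$, and $\pi_\theta$ for the orthogonal projection onto $\mathcal T_\theta$. Call $M$ a *nondegenerate family* if $\ker H(\theta)=\mathcal T_\theta$ for all $\theta\in M$. The family may consist of saddles.

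A vector $u$ *turns* the face $F_{rs}$ of $\theta$ if $u_r-u_s$ is not a multiple of $\theta_r-\theta_s$.

**Assumption B [Turning faces].** At every $\theta\in M$:

1. each nonzero $u\in\mathcal T_\theta$ turns an active face;
2. the active faces turned by some $u\in\mathcal T_\theta$ form a connected graph on $[k]$.

For $k=2$, the first condition implies the second. Both hold for every $k$ if $d\ge2$, $f$ is rotation invariant and positive in the interior of $S$, and $M$ is an orbit of the rotation group (Appendix D).

Let $W$ be the centered Gaussian process on $L^2(P)$ with $\mathbb EW(\chi)W(\chi')=\int\chi\chi'\,dP$. Define
$$\xi(\theta)=\pi_\theta W(g(\theta,\cdot)),\qquad \omega(\theta)=\frac{\det\Pi(\theta)}{|\det'H(\theta)|},$$
where $\det'$ is the product of the nonzero eigenvalues. Let $\varphi_\theta$ be the density of $\xi(\theta)$ on $\mathcal T_\theta$. The weighted local time of $\xi$ at zero is the $L^2$ limit
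$$\Lambda=\lim_{\epsilon\to0}\int_M\omega(\theta)\,\frac{\mathbf 1\{|\xi(\theta)|\le\epsilon\}}{\operatorname{vol}\{z\in\mathbb R^q:|z|\le\epsilon\}}\,d\theta .$$

The proof has four parts.

1. Sliding data points along a face bounds the number of pairs of optima (Lemma 6).
2. The count then barely changes when cluster sizes and sums are shifted by $o(\sqrt n)$ (Lemma 7).
3. Averaged over shifts, the count is an integral to which Donsker's theorem applies (Lemma 8).
4. The limit is positive, by a zero-one law applied around a zero of $\xi$ (Lemmas 9 and 10).

**Theorem 3.** Let $U$ be admissible, and let its stationary points form a nondegenerate family $M$ of dimension $q$. Then
$$n^{-q/2}\,\mathbb EN_n(U)\to\int_M\omega(\theta)\varphi_\theta(0)\,d\theta. \tag{1}$$
Under Assumption B, the limit $\Lambda$ exists, $0<\Lambda<\infty$ almost surely, and
$$n^{-q/2}N_n(U)\to\Lambda\quad\text{in law.}$$

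**Remark.** In particular, for each $\eta>0$ there is a $K$ such that, for large $n$, we have $n^{q/2}/K\le N_n(U)\le Kn^{q/2}$ with probability at least $1-\eta$.

## 5 Examples

In this section optima are counted up to relabeling. "Near" means within a fixed, sufficiently small neighborhood.

**Corollary 1.**

(a) Let $P$ be uniform on $[0,1]$. The expected number of local optima tends to $4^{k-1}/k$. For $k=2$, the probability that there are exactly $j\ge1$ tends to $2^{-j}$.

(b) Let $P$ be uniform on a disc, and let $k\ge2$. The number of local optima near the divisions into $k$ equal sectors, divided by $\sqrt n$, converges in law to a positive random variable.

(c) Let $P=\frac12N(\Delta,I_d)+\frac12N(-\Delta,I_d)$, with $\Delta\ne0$, $d\ge3$ and $k=2$. The expected number of local optima near $M=\{\sqrt{2/\pi}\,(e,-e):|e|=1,\ e\perp\Delta\}$ is asymptotic to
$$\frac{\pi^{3/2}}{(\pi-2)\,|\Delta|^2\,\Gamma(\frac{d-1}2)}\Big(\frac n\pi\Big)^{(d-2)/2}.$$
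The number itself, divided by $n^{(d-2)/2}$, converges in law to a positive random variable.

In (a) the population has a single stationary clustering. In (c) the optima cut both components roughly in half, and separation reduces their expected number only by a constant factor. So clusterability controls the attractors near the good clustering, but it does not bound their total number.

## 6 Discussion and open problems

All our limits keep $k$ and $d$ fixed. Theorem 1 does not need this, and it could be used when they grow with $n$.

At an isolated degenerate point we prove that the mean diverges, but we obtain no limit law. Without Assumption B we obtain only (1). For unbounded support, our asymptotics exclude optima with a vanishingly small cluster.

Finally, we count attractors without weighting them by their basins. It remains open how the mini-batch size and the learning rate select among them.

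## Appendix A: standard tools and proofs for Section 3

**(F1) Empirical processes** [19]. For $C$ in a bounded set, the coordinates of $g(C,\cdot)$, $\mathbf 1_{V_r(C)}$ and $x\mathbf 1_{V_r(C)}$ form VC-subgraph classes. This has four consequences.

- A sample has at most $n^K$ Voronoi partitions.
- The classes are Donsker, and the convergence can be realized almost surely.
- A class of differences of these functions with envelope $\Phi$ satisfies $\mathbb E\sup_\chi|\sum_i(\chi(x_i)-\int\chi\,dP)|\le K\sqrt n\|\Phi\|_{L^2(P)}$.
- If the support is bounded, a uniform deviation of the averages by a fixed amount has probability at most $Ke^{-n/K}$.

**(F2) Local limit theorems** [5]. Take i.i.d. bounded vectors with a bounded density. The densities of their normalized sums converge to the Gaussian density, uniformly and in $L^1$. The lattice analogue holds for multinomial counts.

**(F3) Kolmogorov–Rogozin inequality** [12]. A sum of $m$ independent real variables with uniformly bounded densities falls in any given unit interval with probability at most $K/\sqrt{1+m}$.

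**(F4) Gaussian suprema** [1]. Suppose a centered Gaussian field on a Euclidean ball of radius $\delta$ has increment variances at most $K|\theta-\theta'|$. Then it has a continuous version, with expected oscillation at most $K\sqrt\delta$. The supremum of a bounded centered Gaussian process with variances at most $v$ exceeds its mean by $t$ with probability at most $e^{-t^2/2v}$.

Let $\mathrm{Sl}(C,\rho)$ be the set of $x$ within distance $\rho(1+|x|)$ of a bisector of $C$. On compact subsets of $\mathcal C$, a point that changes cell between $C$ and $C'$ lies in $\mathrm{Sl}(C,K|C-C'|)$. Summing the tail bound on $f$ over unit shells gives
$$\int_{\mathrm{Sl}(C,\rho)}(1+|x|)^2\,dP\le K\rho. \tag{2}$$

**Proof of Lemma 1.** Fix a nearest-centroid assignment at $C$. Its cost is a quadratic function of the centroids that majorizes $\phi_X$ and agrees with it at $C$. Under 1, $C$ is a strict minimizer of this quadratic, which gives 2.

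For a fixed partition, a tie between a point's own cluster mean and another cluster mean is a polynomial equation in $X$. It is nontrivial, as we see by moving a point of the other cluster far away. So such ties have probability zero, and 2 implies 3.

Under 3, $\phi_X$ equals the quadratic near $C$, which gives 1. ∎

**Proof of Theorem 1.** Fix a labeled partition with sizes $n_r\ge1$, and write $C$ for its means. By Lemma 1, the probability that it gives a local optimum in $U$ is
$$\int\mathbf 1_U(C)\prod_r\prod_{i\text{ in cluster }r}f(x_i)\mathbf 1\{x_i\in V_r(C)\}\,dx .$$
In each cluster, replace the last point by the variable $c_r$. The Jacobian is $\prod_rn_r^d$. Integrating over the other points, with $C$ fixed, produces the convolutions in $\kappa_n(C,C)$. Now sum over partitions. ∎

**Proof of Lemma 2.** This is the calculation of [13, Lemma C]. When $C$ moves with velocity $u$, the face $F_{rs}$ moves out of cell $r$ with normal velocity $\langle v_{rs}(x),u\rangle/|c_r-c_s|$. So for a polynomial $\chi$, the derivative of $\int_{V_r(C)}\chi\,dP$ is $\sum_s\int\chi\,\langle v_{rs},u\rangle\,d\mu_{rs}$.

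A jump of $f$ on $\partial S$ causes no difficulty. Each bisector separates two cells of positive mass. It therefore meets the interior of $S$, and meets $\partial S$ in a $\sigma$-null set. The tail bound and dominated convergence then justify the derivative and its continuity. ∎

**Proof of Proposition 1.** Let $C^j\in S^k$ have distinct centroids, with $C^j\to C$ and $G(C^j)\to0$. Suppose that several centroids converge to the same point $z$, and let $c_r^j,c_s^j$ be two of them. Let $e^j$ be the unit vector from $c_s^j$ to $c_r^j$.

On $V_r(C^j)$ we have $\langle x-c_r^j,e^j\rangle\ge-o(1)$, and the $P$-integral of this function over the cell tends to zero. Thin slabs have small mass, so $p_r(C^j)\to0$. This holds for every centroid converging to $z$. But their cells together cover a fixed neighborhood of $z$, which has positive mass. This is a contradiction.

Hence $C$ has distinct centroids in $S$, so it lies in $\mathcal C$ and is stationary. It follows that the stationary set is compact, and it has an admissible neighborhood $U$. It also follows that $|G|$ is bounded away from zero on the configurations in $S^k\setminus U$ with distinct centroids. Apply the first and last parts of (F1). ∎

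## Appendix B: proof of Theorem 2

We prove two lemmas in a form that also serves Theorem 3.

A *shift* is a deterministic $h=(a_r,y_r)_{r\le k}\in(\mathbb Z\times\mathbb R^d)^k$ with $\sum_r(a_r,y_r)=0$ and $|h|\le\sqrt n$. It adds $a_r$ to the size of cluster $r$ and $y_r$ to its sum. Put
$$(A_Ch)_r=y_r-a_rc_r,\qquad G_n^h(C)=G_n(C)-A_Ch .$$
Call $C$ *proper* if it is not a boundary point and all $n_r(C)+a_r$ are positive. A *zero* is a proper $C$ with $G_n^h(C)=0$, and $N_n^h(U)$ counts the zeros in $U$. Thus $N_n^0=N_n$. Each partition gives at most one zero, so there are at most $n^K$ zeros. All estimates below are uniform in $h$.

A *chart* is a small ball $B$ whose double $2B$ has closure in $\mathcal C$. It comes with balls $O_1,\dots,O_k\subset\mathbb R^d$ of positive mass, such that $O_r$ is interior to $V_r(C)$ for all $C\in2B$. Every point of $\mathcal C$ is the center of a chart.

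Let $\mathcal G$ be the $\sigma$-field that records which data points lie in each $O_r$, and the positions of all other points. Partitions and increments of $G_n^h$ on $2B$ are $\mathcal G$-measurable.

**Lemma 3.** There are $\mathcal G$-measurable weights $w_n(C)\ge0$ such that, for any $\mathcal G$-measurable random function $0\le F\le n^K$,
$$\mathbb E\sum_{\text{zeros }C\in B}F(C)=\int_B\mathbb E[w_n(C)F(C)]\,dC+O(e^{-n/K}).$$
The weights have the following properties.

(i) $w_n\le Kn^{D/2}$, and $\|w_n(C)\|_{L^2}\le Kn^{D/2}e^{-n|G(C)|^2/K}$.

(ii) If $h=0$, $C_n\to C$ and $\sqrt n\,G(C_n)\to z$, then $n^{-D/2}\mathbb Ew_n(C_n)\to\det\Pi(C)\,\varphi_\Sigma(z)$. Here $\Sigma=\operatorname{Cov}g(C,x_1)$, which is positive definite.

*Proof.* Let $o_r$ be the mean of $P$ on $O_r$, and put $Y_r=\sum_{x_i\in O_r}(x_i-o_r)$. Then $\tilde G=G_n^h+Y$ is $\mathcal G$-measurable, and zeros solve $\tilde G(C)=Y$.

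Outside an event of probability $O(e^{-n/K})$, each $O_r$ contains at least $nP(O_r)/2$ points. Set $w_n=0$ on the exceptional event. Otherwise let $\gamma_n$ be the density of $Y$ given $\mathcal G$. On each region where the partition is constant, $\tilde G$ is affine. Changing variables on each region proves the identity, with
$$w_n(C)=\gamma_n(\tilde G(C))\prod_r(n_r(C)+a_r)^d .$$

Split each sum $Y_r$ into two halves. If $Y=y$, then one half has norm at least $|y|/2$. Apply Hoeffding's inequality to that half, and bound the density of the other by (F2). This gives $\gamma_n(y)\le Kn^{-D/2}e^{-|y|^2/(Kn)}$.

Up to $O(\sqrt n)$, $\tilde G(C)$ is a sum of $n$ i.i.d. subexponential vectors with bounded mean $G(C)$. By Bernstein's inequality, $|\tilde G(C)|\ge n|G(C)|/2-K\sqrt n$ except with probability $Ke^{-n|G(C)|^2/K}$. This proves (i).

For (ii), let $\Sigma_0=\operatorname{Cov}(Y)/n$, which is positive definite. By (F2), $n^{D/2}\gamma_n(\sqrt n\,\cdot)\to\varphi_{\Sigma_0}$ uniformly, in probability. By the central limit theorem, $\tilde G(C_n)/\sqrt n$ converges in law to $N(z,\Sigma-\Sigma_0)$. Also $n_r(C_n)/n\to p_r(C)$ in probability. Bounded convergence and Gaussian convolution finish the proof. ∎

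**The means.** At a stationary point $C^*$, substitute $C=C^*+u/\sqrt n$. By Lemma 3(ii), the integrand for $F=1$ tends to $\det\Pi\,\varphi_\Sigma(Hu)$. Its integral over $\mathbb R^D$ is
$$\det\Pi/|\det H|=1/|\det(I-DT)|,$$
which is infinite if $H$ is singular. In that case Fatou's lemma gives $\mathbb EN_n(U)\to\infty$.

If all stationary points in $U$ are nondegenerate, there are finitely many, and $|G(C)|\ge|C-C^*|/K$ near each. Lemma 3(i) gives dominated convergence there, and shows that the rest of $U$ contributes $O(e^{-n/K})$. This proves the first formula of Theorem 2.

For a nondegenerate family, $|G(C)|\ge\operatorname{dist}(C,M)/K$ on $U$. Substitute $C=\theta+u/\sqrt n$ with $u\perp\mathcal T_\theta$. The same argument gives
$$n^{-q/2}\,\mathbb EN_n(U)\to\int_M\det\Pi\int_{\mathcal T_\theta^\perp}\varphi_\Sigma(Hu)\,du\,d\theta .$$
The symmetric matrix $H$ maps $\mathcal T_\theta^\perp$ onto itself, so the inner integral is $\varphi_\theta(0)/|\det'H|$. This proves (1).

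**Regular configurations.** Fix a small $\epsilon_0>0$, depending on the chart. Call $C\in B$ *$L$-regular* if the following hold.

- **(R1)** The partition is constant within distance $1/(Ln)$ of $C$.
- **(R2)** Whenever $|C'-C|\le n^{-1/3}$,
$$|G_n^h(C')-G_n^h(C)-n(G(C')-G(C))|\le L+\epsilon_0n|C'-C| .$$
- **(R3)** $|G(C)|\le L/\sqrt n$.

If $C$ is proper and satisfies (R1), then $G_n^h$ is injective within distance $1/(Ln)$ of $C$.

**Lemma 4.** As $n\to\infty$ and then $L\to\infty$, the probability that a given $C$ fails (R1) or (R2) tends to zero, uniformly in $C\in B$. This remains true if (R2) is required for all $C'\in2B$.

Suppose $B$ is centered at a nondegenerate point ($q=0$) or on a nondegenerate family. In the same double limit, $n^{-q/2}$ times the expected number of irregular zeros in $B$ tends to zero.

*Proof.* By (2), (R1) fails with probability at most $K/L$.

The functions $g(C',\cdot)-g(C,\cdot)$ with $|C'-C|\le\rho$ have an envelope of squared norm at most $K\rho$, again by (2). So by (F1), for $h=0$ the left side of (R2) has expected supremum at most $K\sqrt{n\rho}$ over this ball. The shift adds at most $\sqrt n|C'-C|$. Apply Markov's inequality on the shells $\rho=2^i/n$. For large $n$, the failure probability is at most
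$$\sum_{i\ge0}\frac{K2^{i/2}}{L+\epsilon_0(2^i-1)/4},$$
which tends to zero as $L\to\infty$.

For the last claim, use Lemma 3 with $F$ the indicator of irregularity. The $L^2$ bound in (i) has integral $O(n^{q/2})$. Cauchy–Schwarz then handles (R1) and (R2), and the Gaussian tail of that bound handles (R3). ∎

**Completion of the proof of Theorem 2.** Take a chart around a nondegenerate $C^*$ on which $|G(C')-G(C)|\ge2\epsilon_0|C'-C|$. By (R3) and then (R2), any two regular zeros are within $L/(\epsilon_0n)$ of each other for large $n$. By (R1), they are at least $1/(Ln)$ apart. So their number is bounded in terms of $L$, and Lemma 4 gives uniform integrability.

Now let $h=0$. Let $\tilde N_n(C)$ count the proper $C'\in B$ with $G_n(C')=G_n(C)$. This is $\mathcal G$-measurable, and it equals $N_n(B)$ when $C$ is a zero. Hence
$$j\Pr\{N_n(B)=j\}=\int_B\mathbb E\big[w_n(C)\mathbf 1\{\tilde N_n(C)=j\}\big]dC+o(1). \tag{3}$$
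Fix $z$ and put $C_n=C^*+z/\sqrt n$. By Lemma 4, all points counted by $\tilde N_n(C_n)$ lie within $R/n$ of $C_n$, with probability tending to one as $n\to\infty$ and then $R\to\infty$.

Only data points in $\mathrm{Sl}(C_n,KR/n)$ can change cell in that ball. Their expected number is bounded, by (2). With probability tending to one, none of them can reach more than two cells. To a point of cell $s$ near $F_{rs}$, attach
$$t=\tfrac n2\big(|x-c_r|^2-|x-c_s|^2\big),$$
computed at $C_n$. The density $f$ is continuous at $\sigma$-almost every point of the faces. So the pairs $(x,t)$ converge in law to the Poisson processes of Section 4.1.

At $C_n+u/n$, such a point has switched to cell $r$ exactly when $t<\langle v_{rs}(x),u\rangle+o(1)$. Its switch changes $G_n$ by $-v_{rs}(x)+o(1)$. So if $I$ is the set of switched points, the equation $G_n(C_n+u/n)=G_n(C_n)$ has the single candidate $u=\Pi^{-1}\sum_Iv+o(1)$. The candidate is a solution exactly when it switches the set $I$.

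Given the limiting points $x$, the coordinates $t$ have densities, so the limit has no ties. The solutions therefore converge to the zeros of $\nabla\mathcal E$ with $|u|<R$, for all but countably many $R$. These zeros are the local minima of $\mathcal E$, because its kinks are concave. Letting $R\to\infty$ shows that $\tilde N<\infty$, and that $\tilde N_n(C_n)\to\tilde N$ in law.

Given the points in the slab, the others are i.i.d. from $P$ conditioned on a set of mass $1-O(1/n)$. By (2), the proof of Lemma 3(ii) still applies to them. So $w_n$ and $\tilde N_n$ are asymptotically independent, and the rescaled integrand of (3) tends to $\det\Pi\,\varphi_\Sigma(Hz)\Pr\{\tilde N=j\}$. Dominated convergence gives the stated law.

If no face is active, then $DT=0$ and $\tilde N=1$. Otherwise take $R$ large. With positive probability, exactly one Poisson point has $t\le R|v|$, and it satisfies $t<\langle v,\Pi^{-1}v\rangle$ and $|\Pi^{-1}v|<R$. Then $\Pi^{-1}v$ is a second local minimum, so the limit law gives positive mass to some $j\ge2$. ∎

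## Appendix C: proof of Theorem 3

Assume B, and fix $\theta^0\in M$. Consider the functionals $\ell(u)=\langle e,u_r-u_s\rangle$, where $F_{rs}$ is active and $e$ is a unit vector orthogonal to $\theta^0_r-\theta^0_s$. Assumption B provides a finite list $(\ell_j)$ of them with three properties:

- each is nonzero on $\mathcal T_{\theta^0}$;
- together they span the dual of $\mathcal T_{\theta^0}$;
- their faces connect $[k]$.

Any member of the list can be completed to a basis $\ell_1,\dots,\ell_q$ of that dual, using other members.

Choose disjoint balls $O^j$, centered in the relative interiors of the corresponding faces, on which $f$ is bounded away from zero. Take a small chart $B$ around $\theta^0$. For all $C\in2B$, the ball $O^j$ then meets only its two cells, and their bisector passes close to its center.

Given a base point $C\in2B$, replace $e_j$ by its normalized projection onto $(c_r-c_s)^\perp$. Then $\ell_j(C)=0$, and bases remain uniformly independent. Write $\nu_j(C)=(c_r-c_s)/|c_r-c_s|$ for the normal of the $j$-th face.

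### C.1 Pairs of optima

**Lemma 5.** There is a $b>0$ with the following property. For each base point $C$, each $j$ and each $\rho\in(0,1]$, there is a family of at most $K$ boxes in the inner half of $O^j$. They have sides $b,\dots,b,b\rho$, with a side of length $b$ parallel to $e_j$. If $C'\in2B$ and $|\ell_j(C')|\ge\rho$, then one of the boxes lies in $V_r(C)\cap V_s(C')$ or in $V_s(C)\cap V_r(C')$.

*Proof.* The function $\alpha(x)=|x-c'_r|^2-|x-c'_s|^2$ is affine, with bounded gradient. Its restriction to the bisector of $C$ has gradient of some norm $\gamma\ge2\rho$.

That bisector contains a disc of fixed radius $b_0$ well inside $O^j$, and $|\alpha|\ge\gamma b_0$ at some point of the disc. Cover the disc by a grid of side $b$ aligned with $e_j$. Thicken each grid cube by $b\rho$, separately on each side of the bisector.

On the two boxes at our point, $\alpha$ varies by at most $Kb\gamma$. For small $b$ it therefore has the same sign on both. Since $C$ assigns the two boxes to different cells, one of them is as required. ∎

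**Lemma 6.** Fix $L$, $j$ and $\delta\in(0,2]$. For large $n$, the expected number of ordered pairs of $L$-regular zeros $C,C'\in B$ with $|\nu_j(C)-\nu_j(C')|\le\delta$ is at most $K_L\sqrt\delta\,n^q$. Pairs with $C=C'$ are included.

*Proof.* Relabel so that $j=1$ and $\ell=(\ell_1,\dots,\ell_q)$ is a basis. For a base point $C$, let $F(C)$ count the proper regular $C'\in B$ with $G_n^h(C')=G_n^h(C)$ and $|\ell_1(C')|\le K\delta$. The set where (R3) holds has volume at most $K_Ln^{-(D-q)/2}$, and $w_n\le Kn^{D/2}$. By Lemma 3 it suffices to prove, for each fixed $C$, that
$$\mathbb EF(C)\le K_L\sqrt\delta\,n^{q/2}. \tag{4}$$

*An inverse bound.* Let $\pi_\ell$ be the orthogonal projection onto $\ker\ell$. At $\theta^0$, the map $u\mapsto(\ell(u),\pi_\ell Hu)$ is injective. Indeed, if $\pi_\ell Hu=0$, then $Hu$ is a combination of the $\nabla\ell_j$ that is orthogonal to $\mathcal T_{\theta^0}$. So $Hu=0$ and $u\in\mathcal T_{\theta^0}$, where $\ell$ is injective. By continuity, on a small chart,
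$$|C'-C''|\le K_0\big(|\ell(C'-C'')|+|\pi_\ell(G(C')-G(C''))|\big). \tag{5}$$
We take $\epsilon_0\le1/(2K_0)$, for every basis in the list.

*Classes.* Sort all $C'\in B$ into deterministic classes $\mathcal B$. For each $j\le q$, a class specifies a scale $\rho_j=2^{i_j}/n$, with $i_j\ge0$, such that $|\ell_j(C')|\le2\rho_j$. If $i_j\ge1$, it also requires $|\ell_j(C')|>\rho_j$, and it specifies the box $Q_j$ of Lemma 5 that changes cell. If $i_j=0$, put $Q_j=\emptyset$. There are at most $K$ classes for each choice of scales.

Fix a class. Let $\mathcal H$ record all the data except the $e_j$-coordinates of the points in $Q_j$, for $j\le q$. Let $t_j$ be the sum of these hidden coordinates. For $C'\in\mathcal B$,
$$G_n^h(C')-G_n^h(C)=\Psi(C')+\sum_j\pm\,t_j\nabla\ell_j ,$$
where $\Psi$ is $\mathcal H$-measurable and the signs depend only on the class. In particular, increments of $G_n^h$ within $\mathcal B$ are $\mathcal H$-measurable.

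*Localization.* Let $\mathcal R$ be the set of $C'\in\mathcal B$ that satisfy (R3), have $\pi_\ell\Psi(C')=0$, and satisfy (R2) with respect to the other points of $\mathcal B$. This set is $\mathcal H$-measurable. It contains every point of $\mathcal B$ counted by $F(C)$.

Cover $\ell(\mathcal B)$ by at most $K\prod_jn\rho_j$ cubes of side $1/n$. Suppose $C',C''\in\mathcal R$ have $\ell$-values in the same cube. By (5) and (R3), $|C'-C''|\le K_L/\sqrt n$, so (R2) applies to them. Then (5) and (R2) give $|C'-C''|\le K_L/n$. A second use of (R2) gives $|\Psi(C')-\Psi(C'')|\le K_L$.

By (R1), each cube therefore contributes at most $K_L$ to $F(C)$. It contributes nothing unless $(t_j)$ falls in an $\mathcal H$-measurable set of diameter $K_L$.

*Anticoncentration.* Given $\mathcal H$, the hidden coordinates are independent and have bounded densities. Let $m_j$ be the number of points in $Q_j$. By (F3), the last event has conditional probability at most $K_L\prod_j(1+m_j)^{-1/2}$.

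For disjoint sets of positive mass, the multinomial formula gives $\mathbb E\prod(1+m_j)^{-1}\le\prod(nP(Q_j))^{-1}$. By Jensen's inequality, the event has probability at most $K_L\prod_j(n\rho_j)^{-1/2}$.

So the class contributes at most $K_L\prod_j(n\rho_j)^{1/2}$ to $\mathbb EF(C)$. Summing over dyadic scales, with $\rho_1\le K\delta$ and all $\rho_j\le1$, proves (4). ∎

Take $\delta=2$ and use Lemma 4. It follows that $n^{-q/2}N_n(U)$ is uniformly integrable.

### C.2 Stability under small shifts

For a Borel set $I\subset M$, let $N_n^h[I]$ count the zeros in a small tubular neighborhood of $M$ whose nearest point on $M$ lies in $I$. By Lemma 3, the zeros in $U$ outside that neighborhood have exponentially small expected number.

**Lemma 7.** If $|h|=o(\sqrt n)$, then $\mathbb E|N_n^h[I_0]-N_n^0[I_0]|=o(n^{q/2})$ for every Borel $I_0\subset M$.

*Proof.* We may assume that the closure of $I_0$ lies in one chart. We choose $L$, $R$, $\delta$ and $\delta'$ in that order. Partition $I_0$ into finitely many pieces $I$ of diameter at most $\delta'$. Let $Z_I^h$ be $n^{-q/2}$ times the number of $L$-regular zeros counted by $N_n^h[I]$, and put $\zeta_I^h=\min(Z_I^h,R)$.

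Discarding irregular zeros costs little in $L^1$ when $L$ is large, by Lemma 4. Truncation costs at most $\mathbb E(\sum_IZ_I^h)^2/R\le K_L/R$, by Lemma 6. Neither bound depends on the partition. It therefore suffices to show, for small $\delta'$, that
$$\limsup_n\sum_{I,I'}\mathbb E\big[(\zeta_I^h-\zeta_I^0)(\zeta_{I'}^h-\zeta_{I'}^0)\big]\le K_L\sqrt\delta. \tag{6}$$
Call $I,I'$ *near* if $|\nu_j(\theta)-\nu_j(\theta')|\le\delta$ for some $j$ in the list, some $\theta\in I$ and some $\theta'\in I'$. Otherwise call them *far*.

*Near pairs.* For each $j$, group the pieces by the grid cube of side $\delta$ that contains $\nu_j$ at a chosen point of the piece. If $\delta'\le\delta$, a pair that is near through $j$ lies in groups a bounded number of cubes apart. By $2ab\le a^2+b^2$, these pairs contribute at most $K$ times the sum of the squared group totals of $\zeta^h$ and of $\zeta^0$. Within a group, the values of $\nu_j$ differ by at most $K\delta$. So Lemma 6 bounds the expectation by $K_L\sqrt\delta$.

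*Far pairs.* For $\theta,\theta'$ in the chart, form a bipartite graph on two copies of $[k]$. Join $r$ to $s$ when $V_r(\theta)\cap V_s(\theta')$ has positive mass. The balls $O_r$ give every edge $(r,r)$. If $\nu_j(\theta)\ne\nu_j(\theta')$, the two bisectors divide $O^j$ differently, which gives an edge $(r,s)$ or $(s,r)$. The listed faces connect $[k]$, so the graph is connected whenever all the $\nu_j$ differ.

By compactness, we can now choose $\delta'$ so that each far pair $I,I'$ has a spanning tree with the following property. Each edge $(r,s)$ carries a ball of positive mass that lies inside $V_r(C)\cap V_s(C')$, for all $C$ in a neighborhood of $I$ and all $C'$ in a neighborhood of $I'$.

Condition on the data outside these $2k-1$ balls. Let $\Upsilon$ list the number and the sum of the points in each ball. Regularity is a local condition. So for large $n$, the variable $\zeta_I^h$ depends on $(\Upsilon,h)$ only through the cell totals $\sum_s\Upsilon_{rs}+h_r$. Likewise $\zeta_{I'}^{h'}$ depends only on $\sum_r\Upsilon_{rs}+h'_s$.

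Let $h',h''\in\{0,h\}$. Both have total zero. Removing the leaves of the tree one at a time, we find edge values $z_{rs}\in\mathbb Z\times\mathbb R^d$ with
$$\sum_sz_{rs}=h'_r,\qquad\sum_rz_{rs}=h''_s,\qquad|z|=o(\sqrt n).$$
So $\zeta_I^{h'}\zeta_{I'}^{h''}$ is the function $\zeta_I^0\zeta_{I'}^0$ evaluated at $\Upsilon+z$.

The translation by $z$ preserves the total number of points in the balls, which is of order $n$ with probability tending to one. The counts are multinomial, and given the counts the sums are independent. By (F2), the laws of $\Upsilon$ and $\Upsilon+z$ are $o(1)$ apart in total variation.

The four expectations $\mathbb E\zeta_I^{h'}\zeta_{I'}^{h''}$ therefore agree up to $o(1)$. Each of the finitely many far terms in (6) tends to zero. ∎

### C.3 Averaging over shifts

Identify a shift with its first $k-1$ blocks, a vector in $\mathbb R^m$ with $m=(k-1)(d+1)$. Let $dh$ be counting measure in the integer coordinates and Lebesgue measure in the others. For a continuous probability density $\psi$ on $\mathbb R^m$, supported in a small ball around zero, put
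$$\bar N_n^\psi=n^{-m/2}\int\psi(h/\sqrt n)\,N_n^h(U)\,dh .$$

**Lemma 8.** The map $\pi_\theta A_\theta:\mathbb R^m\to\mathcal T_\theta$ is onto. Let $\psi_\theta$ be the density of the image of $\psi$ under it. There is a positive continuous function $\tilde\omega$ on $M$, independent of $\psi$, such that
$$n^{-q/2}\bar N_n^\psi\to\int_M\tilde\omega(\theta)\,\psi_\theta(\xi(\theta))\,d\theta\quad\text{in law.}$$

*Proof.* Let $\mathsf m(C)\in\mathbb R^m$ list the masses and first moments of the first $k-1$ cells, and let $\mathsf m_n(C)$ be its empirical version.

Given $\beta\in\mathbb R^m$, append a last block so that the blocks sum to $(1,\mathbb Ex_1)$. When all masses are positive, let $\mathsf c(\beta)$ be the centroids obtained by dividing moments by masses. Define $\mathsf c_n$ in the same way, with the sample mean in place of $\mathbb Ex_1$. Note that $T=\mathsf c\circ\mathsf m$.

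Put $h(\beta)=n(\beta-\mathsf m_n(\mathsf c_n(\beta)))$. Direct substitution gives
$$G_n(C)=A_C\,h(\beta)\qquad\text{for }C=\mathsf c_n(\beta). \tag{7}$$
The zeros of $G_n^h$ correspond bijectively to the solutions of $h(\beta)=h$ with $\mathsf c_n(\beta)$ not a boundary point, through $\beta=\mathsf m_n(C)+h/n$. The excluded values of $\beta$ almost surely form a null set.

The function $\mathsf m_n$ takes finitely many values, so $h(\beta)$ is piecewise a translate of $n\beta$. Therefore
$$\bar N_n^\psi=n^{m/2}\int\mathbf 1_U(\mathsf c_n(\beta))\,\psi\big(h(\beta)/\sqrt n\big)\,d\beta, \tag{8}$$
where the integral in the mass coordinates is a Riemann sum of mesh $1/n$.

Use the almost sure representation in (F1). Uniformly on the relevant compact set,
$$h(\beta)/\sqrt n=\sqrt n\,\big(\beta-\mathsf m(\mathsf c(\beta))\big)+\eta(\beta)+o(1),$$
where $\eta$ is a continuous random function.

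On this set, the fixed points of $\mathsf m\circ\mathsf c$ form the $C^1$ manifold $\mathsf m(M)$, which is diffeomorphic to $M$. The kernel of $I-D\mathsf m\,D\mathsf c$ is the image under $D\mathsf m$ of the kernel of $I-D\mathsf c\,D\mathsf m$. It is therefore the tangent space of $\mathsf m(M)$.

So the integrand in (8) is supported within $O(n^{-1/2})$ of $\mathsf m(M)$. It changes by $o(1)$ over distances $O(1/n)$, so we may replace the Riemann sum by an integral.

Take local coordinates $(\theta,u/\sqrt n)$, with $u\in\mathbb R^{m-q}$, in which $\mathsf m(M)=\{u=0\}$. Then $h(\beta)/\sqrt n\to J_\theta u+\eta(\mathsf m(\theta))$, where $J_\theta$ is deterministic, continuous in $\theta$ and injective. Hence $n^{-q/2}\bar N_n^\psi$ converges to the integral over $M$, against a positive continuous Jacobian, of
$$\int\psi\big(J_\theta u+\eta(\mathsf m(\theta))\big)\,du. \tag{9}$$

Divide (7) by $\sqrt n$ and apply $\pi_\theta$. Since $|C-\theta|=O(n^{-1/2})$ and $\pi_\theta H(\theta)=0$, the left side tends to $\xi(\theta)$. So
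$$\pi_\theta A_\theta\big(J_\theta u+\eta(\mathsf m(\theta))\big)=\xi(\theta)\qquad\text{for all }u .$$
The vector $\xi(\theta)$ has a density, so $\pi_\theta A_\theta$ is onto. Counting dimensions, (9) integrates $\psi$ over the whole fiber above $\xi(\theta)$. It therefore equals $\psi_\theta(\xi(\theta))$ times a positive continuous deterministic factor. ∎

### C.4 The local time exists and is positive

Realize $W$ through white noise on $[0,1]\times\mathbb R^d$ with intensity $dt\,dP$. Put $\delta_i=2^{-i}$. Let $\mathcal F_i$ be generated by the noise of the sets $[0,t]\times\square$, where $t\le1-\delta_i$ and $\square$ is a dyadic cube of side $\delta_i$. These $\sigma$-fields increase and generate the noise.

The residual $\xi_i=\xi-\mathbb E[\xi\mid\mathcal F_i]$ is independent of $\mathcal F_i$. Write $\bar\chi$ for the $P$-average of $\chi$ on each cube. Then, with norms in $L^2(P)$,
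$$\operatorname{Var}(W(\chi)\mid\mathcal F_i)=\delta_i\|\chi\|^2+(1-\delta_i)\|\chi-\bar\chi\|^2. \tag{10}$$
By (2), the increments of $\xi$ and $\xi_i$ have variance at most $K|\theta-\theta'|$.

**Lemma 9.** Let $\theta,\theta'\in M\cap B$. With base point $\theta$, put $\rho_j=|\ell_j(\theta')|$ for $j\le q$. There is a constant $K_1$ such that, for large $i$:

(a) the eigenvalues of $\operatorname{Cov}\xi_i(\theta)$ on $\mathcal T_\theta$ lie in $[\delta_i/K,K\delta_i]$;

(b) $\det\operatorname{Cov}(\xi(\theta),\xi(\theta'))\ge K^{-1}\prod_j\rho_j$;

(c) if $|\theta-\theta'|\le\delta_i/K_1$, then $\det\operatorname{Cov}(\xi_i(\theta),\xi_i(\theta'))\ge K^{-1}\delta_i^q\prod_j\rho_j$.

*Proof.* For $u\in\mathcal T_\theta$ and $u'\in\mathcal T_{\theta'}$, let $\chi=\langle u,g(\theta,\cdot)\rangle+\langle u',g(\theta',\cdot)\rangle$. On $V_r(\theta)\cap V_s(\theta')$ this equals an affine function $\chi_{rs}$ with gradient $-(u_r+u'_s)$. Integrating over the balls $O_r$ gives
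$$\|\chi\|^2\ge|u+u'|^2/K. \tag{11}$$
With $u'=0$, this and (10) give the lower bound in (a). For the upper bound, $g(\theta,\cdot)$ varies by $O(\delta_i)$ on a cube inside a single cell, and (2) controls the other cubes.

Fix $j$ with $\rho_j>0$. Take the box $Q$ of Lemma 5 for $\rho=\rho_j$, say with $Q\subset V_r(\theta)\cap V_s(\theta')$. The three affine functions $\chi_{rs}$, $\chi_{rs}-\chi_{rr}$ and $\chi_{rs}-\chi_{ss}$ all have slope $\ell_j(u')+O(|u+u'|)$ along $e_j$. So on a subset $Q'$ with at least half the volume of $Q$, all three have absolute value at least $|\ell_j(u')|/K-K|u+u'|$. In particular,
$$\|\chi\|^2\ge\rho_j\big(\ell_j(u')^2/K-K|u+u'|^2\big). \tag{12}$$

In case (c), every cube $\square$ that meets $Q$ lies in $O^j$. For large $K_1$, the two assignments disagree on at most a third of its volume. So on at least a third of $\square$, the function $\chi$ equals a fixed one of $\chi_{rr},\chi_{ss}$. These two functions vary by at most $K|u+u'|$ on $\square$. For $x\in Q'\cap\square$ and $x'$ in that third, we get
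$$|\chi(x)-\chi(x')|\ge|\ell_j(u')|/K-K|u+u'| .$$
Now use the identity
$$\int_\square(\chi-\bar\chi)^2dP=\frac1{2P(\square)}\iint_{\square\times\square}(\chi(x)-\chi(x'))^2\,dP\,dP,$$
and sum over cubes. This shows that $\|\chi-\bar\chi\|^2$ also satisfies (12).

In case (c) we have $\rho_j\le K\delta_i$. Combining (10), (11) and the last bound gives
$$\operatorname{Var}(W(\chi)\mid\mathcal F_i)\ge K^{-1}\Big(\delta_i|u+u'|^2+\sum_j\rho_j\ell_j(u')^2\Big).$$
In case (b), (11) and (12) give the same lower bound for $\operatorname{Var}W(\chi)$, with $1$ in place of $\delta_i$.

Finally, $|u+u'|\ge|u+\pi_\theta u'|$, and the map $(u,u')\mapsto(u+\pi_\theta u',\ell(u'))$ has determinant bounded away from zero. This proves (b) and (c). ∎

**Lemma 10.** Let $\tilde\omega$ be positive and continuous on $M$. Let $\psi_\theta^\epsilon$ be probability densities on $\mathcal T_\theta$, bounded for each $\epsilon$ and supported within $K\epsilon$ of zero. As $\epsilon\to0$, the integral $\int_M\tilde\omega\,\psi_\theta^\epsilon(\xi(\theta))\,d\theta$ converges in $L^2$. The limit $\tilde\Lambda$ does not depend on the densities, and it is positive almost surely.

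*Proof.* *Existence.* Split $M$ into pieces that lie in charts. By Lemma 9(b), the joint density of $\xi(\theta)$ and $\xi(\theta')$ is at most $K\prod_j\rho_j^{-1/2}$. This bound is integrable, because $\ell$ is a coordinate system on $M\cap B$. By dominated convergence, the expected product of any two approximations has the same limit. Hence the approximations are Cauchy in $L^2$, with a common limit. The same argument defines $\tilde\Lambda(I)\le\tilde\Lambda$ for $I\subset M$.

*The field has a zero.* Let $\theta$ minimize $\phi_X$ on $M$. The quadratic cost of its assignment is also minimized on $M$ at $\theta$, so $\pi_\theta G_n(\theta)=0$. Since $G=0$ on $M$, the field $n^{-1/2}\pi_\theta G_n(\theta)$ converges in law to $\xi$, in the uniform norm. Therefore $\xi$ almost surely has a zero $\theta^*$.

*The field is small near $\theta^*$ at infinitely many scales.* Define
$$\Xi_i(\theta)=\delta_i^{-1/2}\sup\big\{|\xi(\theta')-\xi(\theta)|+|\xi_i(\theta')|:\ \theta'\in M,\ |\theta'-\theta|\le\delta_i\big\}.$$
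By (F4) and Lemma 9(a), $\mathbb E\,\Xi_i(\theta)\le K$. The vectors inside the supremum are white-noise integrals of functions bounded by
$$\Phi_i(t,x)=K(1+|x|)\big(\delta_i+\mathbf 1\{t>1-\delta_i\}+\mathbf 1\{x\in\mathrm{Sl}(\theta,K\delta_i)\}\big).$$
By (2), $\langle\Phi_i,\Phi_{i'}\rangle\le K\min(\delta_i,\delta_{i'})$. So $\sum_{i=J}^{2J}\Xi_i(\theta)$ is the supremum of a centered Gaussian process with variances at most $K\sum_{i,i'}2^{-|i-i'|/2}\le KJ$. By (F4), for a large constant $K_2$ it exceeds $K_2J$ with probability at most $8^{-qJ}$.

Take a $\delta_{2J}$-net of $M$ with at most $K4^{qJ}$ points. By Borel–Cantelli, almost surely for all large $J$, every net point has some $i\in[J,2J]$ with $\Xi_i\le K_2$.

Apply this to the net point closest to $\theta^*$. Let $\mathcal A_i\in\mathcal F_i$ be the event that
$$|\mathbb E[\xi\mid\mathcal F_i]|\le2K_2\sqrt{\delta_i}$$
throughout some ball of radius $\delta_i$ in $M$ centered at a point of one of the nets. We have shown that $\mathcal A_i$ almost surely occurs infinitely often.

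*Conclusion.* On $\mathcal A_i$, let $I$ be the concentric ball of radius $\delta_i/(2K_1)$. For large $i$ it lies in one of finitely many fixed charts. By Lemma 9(a), the conditional density of $\xi(\theta)$ at zero is at least $\delta_i^{-q/2}/K$ on $I$. Hence
$$\mathbb E[\tilde\Lambda(I)\mid\mathcal F_i]\ge\delta_i^{q/2}/K .$$
By Lemma 9(c),
$$\mathbb E[\tilde\Lambda(I)^2\mid\mathcal F_i]\le K\delta_i^{-q/2}\iint_{I\times I}\prod_j\rho_j^{-1/2}\,d\theta\,d\theta'\le K\delta_i^q .$$
By Cauchy–Schwarz, $\Pr\{\tilde\Lambda>0\mid\mathcal F_i\}\ge1/K$ on $\mathcal A_i$. By Lévy's zero-one law, these conditional probabilities converge almost surely to $\mathbf 1\{\tilde\Lambda>0\}$. They are at least $1/K$ infinitely often, so $\tilde\Lambda>0$ almost surely. ∎

**Proof of Theorem 3.** Formula (1) was proved in Appendix B. Put $\psi^\epsilon=\epsilon^{-m}\psi(\cdot/\epsilon)$. Lemma 7 holds along every sequence of shifts of size $o(\sqrt n)$, so
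$$\lim_{\epsilon\to0}\limsup_n\ \sup_{|h|\le\epsilon\sqrt n}n^{-q/2}\,\mathbb E|N_n^h(U)-N_n(U)|=0 .$$
The total weight in $\bar N_n^{\psi^\epsilon}$ tends to one. So $n^{-q/2}\,\mathbb E|\bar N_n^{\psi^\epsilon}-N_n(U)|$ vanishes in the same double limit. Lemmas 8 and 10 now give $n^{-q/2}N_n(U)\to\tilde\Lambda$ in law, with $0<\tilde\Lambda<\infty$ almost surely.

It remains to identify $\tilde\omega$. Weight each zero $C$ by $F(C)$, where $F\ge0$ is deterministic and continuous. The proofs of (1) and Lemma 8 are unchanged. Lemma 7 extends by approximating $F$ by step functions on $M$. By uniform integrability, the two resulting expressions for the limiting mean agree:
$$\int_MF\,\tilde\omega\,\varphi_\theta(0)\,d\theta=\int_MF\,\omega\,\varphi_\theta(0)\,d\theta .$$
Hence $\tilde\omega=\omega$ and $\tilde\Lambda=\Lambda$. ∎

## Appendix D: calculations for the examples

**Assumption B for rotation orbits.** Tangent vectors have the form $u_r=\Omega\theta_r$, with $\Omega$ skew-symmetric. Then $u_r-u_s$ is orthogonal to $\theta_r-\theta_s$, so $u$ turns $F_{rs}$ unless $u_r=u_s$. The active faces connect $[k]$, because $f$ is positive in the interior of $S$. Each of them is turned by some $\Omega$. If $u$ turns none, then all $u_r$ are equal. Since $\sum_rp_ru_r=\Omega\,\mathbb Ex_1=0$, this forces $u=0$.

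**Proof of Corollary 1(a).** Order the centroids, and let $0=b_0<\dots<b_k=1$ be the cell boundaries. One population step sends $b_j$ to $(b_{j-1}+2b_j+b_{j+1})/4$. Its only fixed point is equal spacing.

Use $\det(I-AB)=\det(I-BA)$ to pass from centroids to boundaries. Then $\det(I-DT)$ is the determinant of $\frac14\operatorname{tridiag}(-1,2,-1)$ of size $k-1$, which is $k/4^{k-1}$. Apply Theorem 2 and Proposition 1.

For $k=2$, the nonzero eigenvalue of $DT$ is $\frac12$. After rescaling, $\tilde N$ counts the zeros of $z-\mathcal N(z)$, where $\mathcal N$ is a two-sided Poisson counting process of rate $\frac12$. In each direction this process returns to zero with probability $\frac12$, by the classical ruin formula for zero initial capital. So $\tilde N-1$ is the sum of two independent geometric variables, and $\Pr\{\tilde N=j\}=j2^{-j-1}$. Theorem 2 gives $2^{-j}$. ∎

**Proof of Corollary 1(b).** Take the unit disc and put $\alpha=\pi/k$. The centroids of the sectors have norm $\rho=2\sin\alpha/(3\alpha)$, and $\Pi=I/k$. Let $a_j,b_j$ be the radial and tangential components of $u_j$. At distance $t\in[0,1]$ along the ray between sectors $j$ and $j+1$,
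$$\langle v,u\rangle=(t\cos\alpha-\rho)(a_j-a_{j+1})+t\sin\alpha\,(b_j+b_{j+1}),\qquad d\mu=\frac{dt}{2\pi\rho\sin\alpha}.$$
Put $\gamma=\cot\alpha-1/\alpha$ and $s_l=\sin^2(\pi l/k)$. On the $l$-th Fourier mode in $j$, the map $DT$ is a Hermitian $2\times2$ matrix. Its diagonal entries are $s_l(\gamma^2+1/(3\alpha^2))$ and $1-s_l$. Its off-diagonal entry has squared modulus $s_l(1-s_l)\gamma^2$.

For $l=0$, the kernel of $I-DT$ is spanned by the rotation. For $l\ne0$, the determinant of $I-DT$ on the mode is
$$s_l\big(1-\gamma^2-s_l/(3\alpha^2)\big).$$
The bracket is a quadratic in $1/\pi$ with algebraic coefficients and leading coefficient $-k^2(1+s_l/3)$. It is nonzero because $\pi$ is transcendental. So the family is nondegenerate with $q=1$, and Theorem 3 applies. ∎

**Proof of Corollary 1(c).** The points of $M$ are stationary, with $\Pi=I/2$. On the face $e^\perp$, the measure $\mu_{12}$ is $\frac14$ times the marginal of $P$. Writing $z$ for the projection of $u_1-u_2$ onto $e^\perp$, Lemma 2 gives
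$$\langle u,\Pi\,DT\,u\rangle=\tfrac14\Big(|z|^2+\langle\Delta,z\rangle^2+\tfrac2\pi\langle e,u_1+u_2\rangle^2\Big).$$
Also $\langle u,\Pi u\rangle=\frac14(|u_1-u_2|^2+|u_1+u_2|^2)$. So the nonzero eigenvalues of $DT$ are $1+|\Delta|^2$, $2/\pi$, and $1$ with multiplicity $q=d-2$.

The family is therefore nondegenerate, and every nonzero tangent vector turns the single face. Furthermore,
$$\omega=\frac{2^{-q}}{|\Delta|^2(1-2/\pi)},\qquad\operatorname{Cov}\xi=\tfrac12I_q,\qquad\operatorname{vol}M=\Big(\frac2{\sqrt\pi}\Big)^q\,\frac{2\pi^{(q+1)/2}}{\Gamma(\frac{q+1}2)} .$$
Insert these into Theorem 3 and divide by $2$ for the labels. ∎
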